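# An $\tilde O(\epsilon^{-2/3})$-iteration multiplier method for normalized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the standard semidefinite program with an $n\times n$ variable and $m$ constraints. The data matrices are assumed to have spectral norm at most one, and some primal–dual optimal pair with zero gap to have trace and $\ell_1$ norm at most one. We give a deterministic method that reduces both infeasibilities and the duality gap to $\epsilon$. In exact arithmetic it uses $\tilde O(\epsilon^{-2/3})$ evaluations of the constraint map and its adjoint, spectral decompositions and $n\times n$ matrix products, plus $\tilde O(\epsilon^{-4/3}(n^2+m))$ further operations. If $m\le n^2$ and $\epsilon\ge n^{-3/2}$, its whole cost is therefore that of $\tilde O(\epsilon^{-2/3})$ mirror-prox iterations, whereas the classical bound is $\tilde O(\epsilon^{-1})$ such iterations. The exponent $2/3$ is optimal among deterministic methods that access the constraint map only through evaluations.

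**Keywords** Semidefinite programming · Multiplier method · Iteration complexity · Arithmetic complexity

**Mathematics Subject Classification** 90C06 · 90C22 · 90C60

## 1 Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$. Given $C,A_1,\dots,A_m\in S^n$ and $b\in R^m$, put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. We study the semidefinite program (SDP) and its dual,

$$\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:\ C-\mathcal A^*(y)\succeq0\}.$$

We call $(X,y)$ an *$\epsilon$-solution* if

$$X\succeq0,\quad \|\mathcal A(X)-b\|_\infty\le\epsilon,\quad C-\mathcal A^*(y)\succeq-\epsilon I,\quad |\langle C,X\rangle-b^Ty|\le\epsilon. \tag{1}$$

**Assumption 1** The matrices $C,A_1,\dots,A_m$ have spectral norm at most one. There is a primal–dual optimal pair $(X^*,y^*)$ with zero gap, $\operatorname{tr}X^*\le1$ and $\|y^*\|_1\le1$.

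If instead one knows that $\operatorname{tr}X^*\le R_1$ and $\|y^*\|_1\le R_2$ with $R_2\ge1$, one divides $b$ by $R_1$ and $C$ by $R_2$. The three errors in (1) then scale by $R_1$, $R_2$ and $R_1R_2$.

Large SDPs are often solved by splitting methods, in which an iteration consists of a spectral decomposition and a linear system [1–3]. Dong [1] asked whether a method for large SDPs can have iteration complexity better than $O(1/\epsilon)$. He obtained $o(1/\epsilon)$ for the Douglas–Rachford (DR) method, with $\epsilon$ bounding a *squared* Euclidean residual. For the unsquared criterion (1), the benchmark is set by mirror-prox [4] and smoothing [5]. They take $\tilde O(1/\epsilon)$ iterations of cost $O(T_{\mathcal A}+n^3)$ each. Here $T_{\mathcal A}\ge m$ is the cost of evaluating $\mathcal A$ and $\mathcal A^*$, and $\tilde O$ hides powers of $\log((n+m)/\epsilon)$.

For matrix games between a simplex and a simplex or a Euclidean ball, Karmarkar, O'Carroll and Sidford [6,7] reduced the number of matrix–vector products to $\tilde O(\epsilon^{-2/3})$. This matches the lower bound of Kornowski and Shamir [8]. Their results count queries, and improving the running time is left open in [7]. Their analysis also uses a multiplicative stability of exponential weights that fails for matrices. Randomized SDP solvers [9–11] and interior-point methods [12,13] make different trade-offs. The former have a worse dependence on $\epsilon$, and the iteration bounds of the latter grow polynomially with the dimension.

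This leaves a strong form of Dong's question. Can the exponent of $1/\epsilon$ be lowered, uniformly over the data, without making the iterations more expensive? We show that under Assumption 1 an $\epsilon$-solution can be computed deterministically in

$$\tilde O\big(\epsilon^{-2/3}(T_{\mathcal A}+n^3)+\epsilon^{-4/3}(n^2+m)\big) \tag{2}$$

operations. We work in exact real arithmetic and charge $O(n^3)$ for a spectral decomposition. When $m\le n^2$ and $\epsilon\ge n^{-3/2}$, the first term dominates, so the answer in this range is yes. To our knowledge, this is the first polynomial improvement in $1/\epsilon$ over [4,5] for general SDPs with the same amortized cost per iteration, up to logarithms.

The main new device is a set of *memory factors*. They are moving averages of square roots of past iterates, and the method may deform them along with the current iterate. They preserve positive semidefiniteness of the output. They also make successive linear systems so similar that one low-rank preconditioner can follow them all.

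Section 2 reduces the SDP to a skew problem, and Sect. 3 states the method. Section 4 bounds the number of iterations. Section 5 discusses the origin of the ingredients. Section 6 proves (2), Sect. 7 gives the matching lower bound on evaluations, and Sect. 8 concludes.

## 2 Preliminaries

Put $N=n+2m+1$. Let $\mathbb M$ be the algebra of block-diagonal matrices with one arbitrary $n\times n$ block and one diagonal block of order $2m+1$. Let $\mathbb E$ be its subspace of symmetric matrices. For matrices, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|$ are the spectral, trace and Frobenius norms. Tuples of matrices carry the Euclidean product norm, also written $\|\cdot\|$. The Hilbert–Schmidt norm of a linear map is $\|\cdot\|_{HS}$. We write $(a\otimes b)x=\langle b,x\rangle a$ and $\operatorname{sym}P=(P+P^T)/2$.

For $u=(X,y^+,y^-,t)\in\mathbb E$ define

$$\mathcal Ku=(-\mathcal A^*(y^+-y^-),\ \mathcal A(X),\ -\mathcal A(X),\ 0),\qquad q=(C,-b,b,0),$$

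$$\mathcal G=\tfrac15\,(3\mathcal K+q\otimes I-I\otimes q).$$

Assumption 1 is in force in Sects. 2–6. It implies $|b_i|\le1$, so for all $Z\in\mathbb E$

$$\langle Z,\mathcal GZ\rangle=0,\qquad \|\mathcal GZ\|_2\le\|Z\|_1. \tag{3}$$

In particular, $\lambda_{\max}(-\mathcal GZ)\ge0$ whenever $Z\succeq0$.

**Lemma 1** *Let $Z\succeq0$, $\operatorname{tr}Z=1$ and $\lambda_{\max}(-\mathcal GZ)\le\epsilon/30$. If $3Z=(X,y^+,y^-,t)$, then $(X,y^+-y^-)$ is an $\epsilon$-solution.*

*Proof* Put $u=3Z$, and let $g=\langle q,u\rangle$ be the duality gap. The hypothesis reads $\mathcal Ku+q\succeq-\theta I$ with $\theta=\epsilon/6-g/3$. The last diagonal entry gives $\theta\ge0$.

Form $u^*\succeq0$ from $X^*$, the positive and negative parts of $y^*$, and $t=0$. Then $\operatorname{tr}u^*\le2$, $\mathcal Ku^*+q\succeq0$ and $\langle q,u^*\rangle=0$. Hence

$$-2\theta\le\langle\mathcal Ku+q,u^*\rangle=g-\langle u,\mathcal Ku^*+q\rangle\le g=\epsilon/2-3\theta.$$

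Thus $\theta\le\epsilon/2$ and $|g|\le\epsilon$, which gives (1). □

For $P,D\in\mathbb M$, we call $\xi\mapsto\operatorname{sym}(P\xi D^T)$ an *elementary map* from $\mathbb M$ to $\mathbb E$ of *weight* $\|P\|_2\|D\|$. Its adjoint is $e\mapsto P^TeD$.

**Lemma 2** *If $\mathcal F,\mathcal F'$ are elementary maps of weights $\omega,\omega'$, then $\|\mathcal F^*\mathcal G\mathcal F'\|_{HS}\le2\omega\omega'$.*

*Proof* We have $\mathcal K=\sum_{i=1}^{2m}(e_i\otimes g_i-g_i\otimes e_i)$, where the $e_i$ are coordinate matrices of the diagonal block and each $g_i$ is some $\pm A_j$. The matrices $\mathcal F^*e_i$ are mutually orthogonal and $\sum_i\|\mathcal F^*e_i\|^2\le\omega^2$. Moreover, $\|\mathcal F'^*g_i\|\le\omega'$. Thus

$$\Big\|\sum_i\mathcal F^*e_i\otimes\mathcal F'^*g_i\Big\|_{HS}\le\omega\omega'.$$

The other half of $\mathcal K$ is treated in the same way. Each of $q\otimes I$ and $I\otimes q$ contributes at most $\omega\omega'$. The total is at most $\frac85\omega\omega'$. □

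For $H\in\mathbb E$ put $\psi(H)=\ln\operatorname{tr}e^H$ and $U(H)=(e^H/\operatorname{tr}e^H)^{1/2}$. Note that $\|U(H)\|=1$.

**Lemma 3** *If $H=\sum_jp_jH_j$ is a convex combination, then*

$$\psi(H)\le\sum_jp_j\big(\psi(H_j)-\|U(H)-U(H_j)\|^2\big).$$

*Proof* Let $Z=U(H)^2$ and $Z_j=U(H_j)^2$. Then

$$\sum_jp_j\psi(H_j)-\psi(H)=\sum_jp_j\langle Z,\ln Z-\ln Z_j\rangle.$$

Expand each term in eigenbases of $Z$ and $Z_j$, and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. □

**Lemma 4** *Let $H,E\in\mathbb E$ with $E\preceq I/2$, and let $V\in\mathbb M$. Put $F=U(H)+V$ and $\rho=EF-V$. Then*

$$\psi(H+E)-\psi(H)\le\langle FF^T,E\rangle-\|V\|^2+2\|\rho\|^2.$$

*Proof* Write $U=U(H)$. The Golden–Thompson inequality $\operatorname{tr}e^{H+E}\le\operatorname{tr}(e^He^E)$ [14] and the bound $e^E\preceq(I-E)^{-1}$ give

$$\psi(H+E)-\psi(H)\le\langle U,(I-E)^{-1}U\rangle-1=\max_{F'}\big\{\langle F'F'^T,E\rangle-\|F'-U\|^2\big\}.$$

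Completing the square shows that the maximum exceeds the value at $F'=F$ by $\langle\rho,(I-E)^{-1}\rho\rangle\le2\|\rho\|^2$. □

The next fact plays the part of [1, Lemma 4].

**Lemma 5** *Let $\mathcal J$ be a linear map with $\langle x,\mathcal Jx\rangle\ge0$ for all $x$, and put $V(\alpha)=(\alpha I+\mathcal J)^{-1}g$ for $\alpha>0$. Then $\|V(\alpha)\|\le\|g\|/\alpha$ and $\|V(\alpha/2)\|\le2\|V(\alpha)\|$.*

*Proof* The first claim follows from $\alpha\|V(\alpha)\|^2\le\langle V(\alpha),g\rangle$. The second follows from the first and the identity $V(\alpha/2)=V(\alpha)+\frac\alpha2(\frac\alpha2I+\mathcal J)^{-1}V(\alpha)$. □

## 3 Method

Choose an integer $L\ge1$ and set

$$K=2^L,\quad \Gamma=8L^2,\quad \sigma=\Gamma^{-5},\quad \zeta=\frac{\sigma}{8\sqrt K},\quad \tau_l=2^{-l},\quad \beta_l=\frac{\tau_l}{\Gamma}.$$

*Method 1* performs iterations $k=0,\dots,K-1$. We omit the index $k$ where possible and mark the next iterate by $+$. The current factor is $U_0=U(H)$, and the memory factors are $U_1,\dots,U_L\in\mathbb M$. For $V=(V_0,\dots,V_L)\in\mathbb M^{L+1}$ put

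$$\mathcal LV=\sum_{l=0}^L\big(V_lU_l^T+U_lV_l^T\big).$$

**Step 0.** Set $H=0$. For $1\le l\le L$ set $\bar H_l=U_l=0$ and $h_l=\beta_l$.

**Step 1.** Put $Z=U_0^2$, $\lambda=\lambda_{\max}(-\mathcal GZ)$ and $S=\mathcal GZ+\lambda I\succeq0$. Take a unit vector $v$ with $Sv=0$ and $vv^T\in\mathbb E$. Let $\alpha$ be the least integer power of two with

$$\alpha\ge\max\{8\lambda,c\},\qquad c:=K^{-1/2}+\frac1{4L}\sum_{l=1}^Lh_l. \tag{4}$$

**Step 2.** Find $V\in\mathbb M^{L+1}$ that solves the linear system

$$(\alpha I+\tau_lS)V_l+\big(\mathcal G(Z+\mathcal LV)\big)U_l=0,\qquad l=0,\dots,L, \tag{5}$$

with a residual $R=(R_l)$ of norm at most $\zeta\alpha$. If $\|V\|>\sigma\alpha$, double $\alpha$ and repeat this step.

**Step 3.** Put $\mu=(\sigma\alpha)^2$ if $\alpha\le16\lambda$, and $\mu=0$ otherwise. Compute

$$Q=\sum_{l=0}^L\tau_lV_lV_l^T+\mu vv^T,\qquad W=Z+\mathcal LV+Q,\qquad E=-\mathcal GW/\alpha.$$

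**Step 4.** Put $F=U_0+V_0$ and

$$H^+=H+\tfrac12E+\sum_{l=1}^L\beta_l(\bar H_l-H),\qquad U_0^+=U(H^+).$$

For $1\le l\le L$ put $t_l=2L\beta_lh_l/\alpha$ and

$$\begin{aligned}
\bar H_l^+&=(1-\beta_l)\bar H_l+\beta_lH,\\
U_l^+&=(1-\beta_l)(U_l+t_lV_l)+\beta_lF,\\
h_l^+&=(1-\beta_l)h_l+\beta_l\big(\alpha+\|U_0^+-U_0\|\big).
\end{aligned}$$

Go to Step 1 unless $K$ iterations have been made.

The output is $\hat Z=\bar W/\operatorname{tr}\bar W$, where $\bar W=\sum_{k<K}W^k/\alpha_k$.

By (3), the map $V\mapsto((\mathcal G\mathcal LV)U_l)_l$ is skew. Thus (5) has the form covered by Lemma 5, with $\mathcal J$ and the right-hand side independent of $\alpha$. It is uniquely solvable without any rank condition on $\mathcal A$, and the computed $V$ is within $\zeta$ of the exact solution.

## 4 Convergence properties

We first show that the method is well defined. Put $\delta^2=\|V\|^2+\mu$. By (4), every trial value of $\alpha$ satisfies

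$$\zeta\le\sigma\alpha/8,\qquad h_l\le4L\alpha,\qquad t_l\le\tau_l. \tag{6}$$

For $l\ge1$, the update of $U_l$ can therefore be written as

$$U_l^+=(1-\beta_l)U_l+\beta_l(U_0+J_l),\qquad \|J_l\|\le(\Gamma+1)\|V\|. \tag{7}$$

**Lemma 6** *At every iteration, Step 2 stops with $\alpha\le2\Gamma^3$. Moreover,*

$$\|U_l\|\le2,\qquad \|V\|\le2\Gamma^{-2},\qquad \|W-Z\|_1\le\alpha/32,\qquad \alpha\le2c+8\delta/\sigma.$$

*Proof* Suppose inductively that $\|U_l\|\le2$ and $h_l\le2\Gamma^3+2$. Then

$$\Big(\sum_{l=0}^L\|U_l\|^2\Big)^{1/2}\le\Gamma/2. \tag{8}$$

Lemma 5 gives $\|V\|\le\Gamma/(2\alpha)+\sigma\alpha/8$, so every $\alpha\ge\Gamma^3$ is accepted. Since $\lambda\le1$, the first trial value is at most $\Gamma^3+3$. Hence $\alpha\le2\Gamma^3$ and $\|V\|\le\sigma\alpha\le2\Gamma^{-2}$. Now (7) and the update of $h_l$ close the induction. Also,

$$\|W-Z\|_1\le\Gamma\sigma\alpha+2(\sigma\alpha)^2\le\alpha/32.$$

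If the first trial is accepted, then either $\alpha\le2c$, or $\alpha\le16\lambda$ and so $\delta\ge\sigma\alpha$. Otherwise $\alpha/2$ was tried and rejected. Then $\zeta\le\sigma\alpha/16$, and Lemma 5 gives

$$\|V\|\ge\tfrac12(\sigma\alpha/2-\zeta)-\zeta\ge\sigma\alpha/8.\qquad\square$$

The matrices $W^k$ may be indefinite. The next lemma shows that their weighted sum is not.

**Lemma 7** *We have $\bar W\succeq\frac12\sum_{k<K}\alpha_k^{-1}F^k(F^k)^T$.*

*Proof* For $l\ge1$ put $m_l=(2L\beta_lh_l)^{-1}$, so that $m_lt_l=1/\alpha$. The update of $h_l$ gives

$$\frac{(1-\beta_l)^2}{m_l}+2L\alpha\beta_l^2\le\frac1{m_l^+}.$$

By the Cauchy–Schwarz inequality and then $t_l\le\tau_l$,

$$\begin{aligned}
m_l^+U_l^+(U_l^+)^T&\preceq m_l(U_l+t_lV_l)(U_l+t_lV_l)^T+\frac{FF^T}{2L\alpha}\\
&\preceq m_lU_lU_l^T+\frac{W_l}{\alpha}+\frac{FF^T}{2L\alpha},
\end{aligned}$$

where $W_l:=V_lU_l^T+U_lV_l^T+\tau_lV_lV_l^T$. Since $\tau_0=1$,

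$$W=FF^T+\sum_{l=1}^LW_l+\mu vv^T. \tag{9}$$

Sum the preceding inequality over $l$ and $k$, and use $U_l^0=0$. □

**Lemma 8** *At every iteration, $\psi(H+E)-\psi(H)\le-\delta^2/64+6\zeta^2$.*

*Proof* We have $E+S/\alpha=(\lambda I-\mathcal G(W-Z))/\alpha$. By (4) and Lemma 6,

$$\|E+S/\alpha\|_2\le1/6,\qquad E\preceq I/6,\qquad \mu\,v^TEv\ge\mu/32.$$

Put $\rho_l=E(U_l+\tau_lV_l)-V_l$ for $0\le l\le L$. From (5),

$$\rho_l=\tau_l(E+S/\alpha)V_l-(\mathcal GQ)U_l/\alpha-R_l/\alpha.$$

Since $\|Q\|_1\le\delta^2$ and $\delta\le\sqrt2\,\sigma\alpha$, the bound (8) yields

$$\|\rho\|\le\|V\|/6+\Gamma^{-4}\delta+\zeta. \tag{10}$$

For $l\ge1$,

$$\langle W_l,E\rangle=2\|V_l\|^2+2\langle V_l,\rho_l\rangle-\tau_l\langle V_l,EV_l\rangle\ge\|V_l\|^2-2\|\rho_l\|^2.$$

Skew-symmetry gives $\langle W,E\rangle=0$. Hence (9) and Lemma 4 imply

$$\psi(H+E)-\psi(H)\le-\|V\|^2-\mu/32+2\|\rho\|^2.$$

By (10), $2\|\rho\|^2\le\|V\|^2/6+6\Gamma^{-8}\delta^2+6\zeta^2$. The claim follows because $\Gamma\ge8$. □

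For the analysis only, define for $1\le l\le L$

$$\bar U_l^+=(1-\beta_l)\bar U_l+\beta_lU_0,\qquad a_l^+=(1-\beta_l)a_l+\beta_l\psi(H),$$

starting from $\bar U_l^0=U(0)$ and $a_l^0=\ln N$. Put $\Lambda=(L+1)\ln N+1$.

**Lemma 9** *We have $\lambda_{\max}(-\mathcal G\bar W)\le2\Lambda$ and*

$$\sum_{k<K}\Big(\frac{\delta_k^2}{128}+\frac14\|U_0^{k+1}-U_0^k\|^2+\sum_{l=1}^L\beta_l\|U_0^{k+1}-\bar U_l^k\|^2\Big)\le\Lambda. \tag{11}$$

*Proof* The quantities $\bar H_l$, $\bar U_l$ and $a_l$ are convex combinations, with the same weights, of values $H^j$, $U(H^j)$ and $\psi(H^j)$. Also,

$$H^+=\tfrac12(H+E)+\Big(\tfrac12-\sum_{l\ge1}\beta_l\Big)H+\sum_{l\ge1}\beta_l\bar H_l,$$

and the middle coefficient is at least $1/4$. Expand each $\bar H_l$, and apply Lemma 3, convexity of the squared norm and Lemma 8. For $\Theta=\psi(H)+\sum_{l\ge1}a_l$, this shows that the $k$th summand of (11) is at most $\Theta_k-\Theta_{k+1}+3\zeta^2$.

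By Step 4, $H+\sum_l\bar H_l$ changes by $E/2$ at each iteration. Its final value is therefore $-\mathcal G\bar W/2$. Since $a_l\ge\psi(\bar H_l)$ and $\psi\ge\lambda_{\max}$,

$$\Theta_K\ge\tfrac12\lambda_{\max}(-\mathcal G\bar W)\ge0.$$

The last inequality uses Lemma 7. Both claims now follow from $\Theta_0+3K\zeta^2\le\Lambda$. □

**Theorem 1** *Under Assumption 1, the output of Method 1 satisfies $\hat Z\succeq0$, $\operatorname{tr}\hat Z=1$ and*

$$\lambda_{\max}(-\mathcal G\hat Z)\le1600\,\Gamma^5\Lambda^{3/2}K^{-3/2}.$$

*Hence, for $0<\epsilon<1$, it yields an $\epsilon$-solution with $K=\tilde O(\epsilon^{-2/3})$.*

*Proof* Summing the update of $h_l$ and using (11) gives

$$\sum_kh_l^k\le1+\sum_k\alpha_k+2\sqrt{\Lambda K}.$$

By Lemma 6, (4) and (11),

$$\sum_k\alpha_k\le2\sqrt K+\tfrac12\Big(1+\sum_k\alpha_k+2\sqrt{\Lambda K}\Big)+\frac8\sigma\sqrt{128\Lambda K}.$$

Thus $\sum_k\alpha_k\le200\sigma^{-1}\sqrt{\Lambda K}$. Since $\|F\|\ge31/32$, Lemma 7 gives

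$$\operatorname{tr}\bar W\ge\frac14\sum_k\frac1{\alpha_k}\ge\frac{K^2}{4\sum_k\alpha_k}\ge\frac{\sigma K^{3/2}}{800\sqrt\Lambda}.$$

Now apply Lemmas 9 and 1. □

## 5 Relations to existing methods

Like the DR method of [1], Method 1 alternates spectral computations with a linear system whose operator is positive definite plus skew. Here the unknowns are corrections of factors, so the metric changes with the iterate.

Several ingredients are known. The potential $\psi$ and the Golden–Thompson step come from matrix multiplicative weights [9]. The maximizer $(I-E)^{-1}U$ in Lemma 4 is the factored form of the modified-barrier multiplier update [16]. Tying $\alpha$ to the step length follows the Newton proximal extragradient method [15], and such a rule is also used in [6,7].

We borrow three further ideas from [6,7]. The first is anchoring at logarithmically many time scales, here through $\bar H_l$. The second is splitting a varying operator into dyadic differences. The third is an inner iteration that either makes progress or improves a low-rank model.

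These ideas alone do not give (2). Adding $1$ to the off-diagonal entries of $H=\operatorname{diag}(0,-t)$ changes $(e^H)_{22}$ from $e^{-t}$ to order $t^{-2}$, so multiplicative stability fails. Working with factors avoids that difficulty, but it introduces the curvature term $SV_0$ in (5). Our estimates allow $S/\alpha$ to change by order one per iteration, which could invalidate a preconditioner each time.

The memory factors remove this second difficulty. Level $l$ sees only $2^{-l}S/\alpha$, which changes on the time scale $2^l$. After summation by parts, this matrix is paired only with $U_l-U_{l+1}$, and that difference is small on average for small $l$. The next section makes this precise.

## 6 An implementable version

We now show how to solve all the systems (5) at the cost (2). We write $\lesssim$ for inequality up to a factor polynomial in $L$ and $\ln N$. The trial values of $\alpha$ are powers of two in $[K^{-1/2},2\Gamma^3]$, so there are $O(L)$ of them. We keep a separate preconditioner for each value. Fix one such $\alpha$.

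### 6.1 How to rewrite the subproblem in Step 2

For every iteration $k$, whether or not it tries this $\alpha$, put $U_{L+1}=0$ and

$$P_l=(I+\tau_lS/\alpha)^{-1/2},\qquad D_l=U_l-U_{l+1},\qquad 0\le l\le L,$$

$$\mathcal F_k\xi=\sum_{l=0}^L\operatorname{sym}(P_l\xi_lD_l^T),\qquad \mathcal B_k=\frac2\alpha\,\mathcal F_k^*\mathcal G\mathcal F_k.$$

The map $\mathcal B_k$ is skew on $\mathbb M^{L+1}$. Define $V=\mathcal R\xi$ by $V_0+\dots+V_l=P_l\xi_l$. Summation by parts gives $\mathcal LV=2\mathcal F_k\xi$. Multiplying (5) by $\mathcal R^*/\alpha$ turns it into

$$(\mathcal T^*\mathcal T+\mathcal B_k)\xi=-\mathcal F_k^*\mathcal GZ/\alpha, \tag{12}$$

where $(\mathcal T\xi)_l=P_l^{-1}V_l$. Explicitly, $(\mathcal T\xi)_0=\xi_0$ and $(\mathcal T\xi)_l=\xi_l-P_l^{-1}P_{l-1}\xi_{l-1}$ for $l\ge1$.

The $P_l$ commute and increase with $l$. Hence $\mathcal T$ is the identity minus a contraction whose $(L+1)$st power vanishes, and so

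$$\nu I\preceq\mathcal T^*\mathcal T\preceq4I,\qquad \nu:=(L+1)^{-2}. \tag{13}$$

The norms of $\mathcal R^{-1}$ and of the right-hand side of (12) are at most $K^{O(1)}$, and so is $1/\zeta$. Starting from $\xi=0$, it therefore suffices to reduce the residual of (12) by a factor $2^{-O(L)}$.

### 6.2 How the subproblems vary

Put $k(r)=2^r\lfloor k/2^r\rfloor$, and split

$$\mathcal B_k=\sum_{r=0}^L\mathcal C_r,\qquad \mathcal C_r=\mathcal B_{k(r)}-\mathcal B_{k(r+1)}\ \ (r<L),\qquad \mathcal C_L=\mathcal B_0.$$

The operator $\mathcal C_r$ depends only on the pair $(r,k(r))$. Call a pair $(r,j)$ *used* if $\alpha$ is tried at some iteration $k$ with $k(r)=j$.

**Lemma 10** *The sum of $\|\mathcal C_r\|_{HS}^2$ over all used pairs is $\lesssim\alpha^{-2}\le K$.*

*Proof* We begin with the factors. By (7), for $l\ge1$,

$$\|U_l^+-\bar U_l^+\|^2\le(1-\beta_l)\|U_l-\bar U_l\|^2+\beta_l(\Gamma+1)^2\delta^2.$$

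Summing and using (11) gives $\sum_k\|U_l^k-\bar U_l^k\|^2\lesssim2^l$. A second use of (11) gives $\sum_k\|U_l^k-U_0^k\|^2\lesssim2^l$. By (7), it follows that $\sum_k\|U_l^{k+1}-U_l^k\|^2\lesssim2^{-l}$. The last bound also holds for $l=0$, by (11). Since $\|D_L\|\le2$ and $K=2^L$, we obtain for $0\le l\le L$

$$\sum_{k<K}\|D_l^k\|^2\lesssim2^l,\qquad \sum_{k<K}\|D_l^{k+1}-D_l^k\|^2\lesssim2^{-l}. \tag{14}$$

Fix $r<L$, and let $j$ range over the multiples of $2^r$ in $[0,K)$. Averaging over the block $[j,j+2^r)$ gives

$$\|D_l^j\|^2\le2^{-r}\sum_{i=j}^{j+2^r-1}\|D_l^i\|^2+\sum_{i=j}^{j+2^r-2}\|D_l^{i+1}-D_l^i\|\big(\|D_l^{i+1}\|+\|D_l^i\|\big).$$

Write $j'=j-2^r$. From (14) and the Cauchy–Schwarz inequality,

$$\sum_j\|D_l^j\|^2\lesssim1+2^{l-r},\qquad \sum_{j>0}\|D_l^j-D_l^{j'}\|^2\lesssim2^{r-l}. \tag{15}$$

Next suppose that $(r,j)$ is used at iteration $k$ and that $\mathcal C_r\ne0$. Then $\mathcal C_r=\mathcal B_j-\mathcal B_{j'}$ and $k-j'<2^{r+1}$. Since $(1-\beta_{r+1})^{2^{r+1}}\ge1/2$, the bound (6) and the update of $h_{r+1}$ give

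$$4L\alpha\ge h_{r+1}^k\ge\tfrac12\beta_{r+1}\sum_{i=j'}^{j-1}\|U_0^{i+1}-U_0^i\|.$$

Consequently,

$$\|S^j-S^{j'}\|_2\le2\|Z^j-Z^{j'}\|_1\le4\|U_0^j-U_0^{j'}\|\lesssim2^r\alpha.$$

For $A,B\succeq I$, the formula $A^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(tI+A)^{-1}dt$ implies $\|A^{-1/2}-B^{-1/2}\|_2\le\frac12\|A-B\|_2$. Hence $\|P_l^j-P_l^{j'}\|_2\lesssim2^{r-l}$.

Since $\|P_l\|_2\le1$, the $l$th component of $\mathcal F_j-\mathcal F_{j'}$ is a sum of two elementary maps of total weight

$$\lesssim\begin{cases}\|D_l^j\|+\|D_l^{j'}\|,&l<r,\\[2pt] 2^{r-l}\|D_l^j\|+\|D_l^j-D_l^{j'}\|,&l\ge r.\end{cases}$$

By (15), in both cases the squares of these bounds have sum $\lesssim1$ over $j$. Every component of $\mathcal F_j$ and $\mathcal F_{j'}$ has weight at most $4$. Apply Lemma 2 to

$$\mathcal B_j-\mathcal B_{j'}=\frac2\alpha\Big((\mathcal F_j-\mathcal F_{j'})^*\mathcal G\mathcal F_j+\mathcal F_{j'}^*\mathcal G(\mathcal F_j-\mathcal F_{j'})\Big),$$

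and sum over $j$ and $r$. Lemma 2 also gives $\|\mathcal C_L\|_{HS}\lesssim1/\alpha$ directly. □

### 6.3 How to solve the subproblem

Keep a skew model $\mathcal M_r$ of each $\mathcal C_r$. It is initially zero and is reset to zero whenever $k(r)$ changes. Put $\mathcal M=\sum_r\mathcal M_r$. Let $g$ be the right-hand side of (12) minus its left-hand side at the current $\xi$. Repeat the following *pass* until the accuracy required in Step 2 is reached.

(a) Compute $d=(4I+\mathcal M)^{-1}g$ and $u_r=(\mathcal C_r-\mathcal M_r)d$ for $0\le r\le L$.

(b) If $\|u_r\|\le\nu\|d\|/(2L+2)$ for every $r$, replace $\xi$ by $\xi+d$.

(c) Otherwise choose an $r$ that violates the test, and add $(u_r\otimes d-d\otimes u_r)/\|d\|^2$ to $\mathcal M_r$.

**Theorem 2** *Let Assumption 1 hold and $0<\epsilon<1$. In exact real arithmetic, Method 1 with this solver computes an $\epsilon$-solution using*

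(i) *$\tilde O(\epsilon^{-2/3})$ evaluations of $\mathcal A$ and $\mathcal A^*$, with no other access to the $A_i$;*

(ii) *$\tilde O(\epsilon^{-2/3})$ spectral decompositions and products of $n\times n$ matrices;*

(iii) *$\tilde O(\epsilon^{-4/3}(n^2+m))$ further operations, and storage $\tilde O(\epsilon^{-2/3}(n^2+m))$ beyond the data.*

*Its cost is therefore (2). If $m\le n^2$ and $\epsilon\ge n^{-3/2}$, the cost is $\tilde O(\epsilon^{-2/3}(T_{\mathcal A}+n^3))$.*

*Proof* Since $\mathcal M$ is skew, $\|d\|\le\|g\|/4$. After a pass of type (b), the new residual is

$$(4I-\mathcal T^*\mathcal T)d-\sum_ru_r.$$

By (13), its norm is at most $(1-\nu/8)\|g\|$. Each of the $O(KL)$ systems thus needs $O(L^3)$ passes of this type.

In a pass of type (c), skew-symmetry gives $u_r\perp d$. Expanding the square shows that $\|\mathcal C_r-\mathcal M_r\|_{HS}^2$ decreases by exactly

$$2\|u_r\|^2/\|d\|^2>2\nu^2/(2L+2)^2.$$

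For each used pair, this quantity starts at $\|\mathcal C_r\|_{HS}^2$. By Lemma 10, the whole run has $\lesssim K$ passes of type (c), over all values of $\alpha$.

A pass needs the factors and the spectral decomposition of $S$ at the iterations $k(0),\dots,k(L)$, which we store. It uses $O(L)$ evaluations of $\mathcal G$ and $O(L^2)$ matrix products. Outside the passes, an iteration uses two spectral decompositions and $\lesssim1$ evaluations and products.

It remains to count the work on the models. Altogether $\lesssim K$ skew terms of rank two are added, and each is removed at most once. Store $(4I+\mathcal M)^{-1}$ as $I/4$ plus a list of terms of rank at most two. After each addition or removal, append one term given by the Sherman–Morrison–Woodbury formula. Every intermediate operator is $4I$ plus a skew map, hence invertible.

The lists hold $\lesssim K$ vectors of length $O(L(n^2+m))$. Each application or update therefore costs $\lesssim K(n^2+m)$, and there are $\lesssim K$ of them. Finally, take $K=\tilde O(\epsilon^{-2/3})$ from Theorem 1. □

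## 7 Worst-case test problems

The following family shows that the exponent in Theorem 2(i) cannot be lowered. It adapts the construction of [8] to the criterion (1), and we claim no novelty for the technique. A *query* $(X,y)$ returns $(\mathcal A(X),\mathcal A^*(y))$.

**Proposition 1** *Let $p\ge1$ be an integer, $m=4p$ and $n\ge2p+1$. Consider a deterministic algorithm that is given $b$ and $C$ and accesses $\mathcal A$ only through fewer than $p$ queries. On some SDP satisfying Assumption 1, its output has $\|\mathcal A(X)-b\|_\infty\ge\frac14p^{-3/2}$.*

*Proof* Let $x\in R^{n-1}$ be the first column of $X$ below the diagonal. Take $C=0$ and

$$\mathcal A(X)=Bx,\qquad B=\sum_{j=1}^p(u_j-u_{j+1})v_j^T,\qquad b=\frac{u_1}{2\sqrt p},\qquad u_{p+1}=0.$$

Here $(u_j)_{j\le p}$ and $(v_j)_{j\le p}$ are orthonormal families with $\|u_j\|_\infty\le\sqrt{2/m}$. The rows of $B$ have Euclidean norm at most $\sqrt2$, so $\|A_i\|_2\le1$. Put $x^*=\sum_jv_j/(2\sqrt p)$ and $w=(1/2,x^*)\in R^n$. Then $X^*=2ww^T$ and $y^*=0$ verify Assumption 1.

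Any subspace of $R^m$ of codimension at most $m/2$ contains a unit vector $u$ with $\|u\|_\infty\le\sqrt{2/m}$. Indeed, a vertex of its intersection with $[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$.

We may assume that there are exactly $p-1$ queries. Fix $u_1$ in advance. At the $j$th query $(x_j,y_j)$, choose

$$v_j\perp x_1,\dots,x_j,v_1,\dots,v_{j-1},\qquad u_{j+1}\perp y_1,\dots,y_j,u_1,\dots,u_j.$$

The answers $Bx_j$ and $B^Ty_j$ then do not depend on later choices. Treat the output as $x_p$ and choose $v_p$ in the same way. Then

$$\Big\langle\sum_ju_j,\ Bx_p-b\Big\rangle=-\frac1{2\sqrt p},\qquad \Big\|\sum_ju_j\Big\|_1\le\sqrt{mp}=2p,$$

which proves the claim. □

## 8 Conclusions

Under Assumption 1, and for $m\le n^2$ and $\epsilon\ge n^{-3/2}$, an $\epsilon$-solution of the standard SDP costs no more than $\tilde O(\epsilon^{-2/3})$ iterations of a classical first-order method. No Slater condition, strict complementarity or nondegeneracy is needed. The exponent is optimal for deterministic methods that only evaluate $\mathcal A$ and $\mathcal A^*$. That lower bound does not cover methods that are given a factorization of $\mathcal A\mathcal A^*$.

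The result is a complexity bound. Its logarithmic factors are large, its storage grows with the number of iterations, and we have neither analyzed rounding errors nor run numerical experiments.
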